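\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Iset}{\mathcal{I}}
\newcommand{\Lset}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Proj}{Proj}
\algrenewcommand{\algorithmiccomment}[1]{\hfill[#1]}

\title{A Short Convergence Proof for a Reduced-Space Algorithm\\
for $\ell_1$-Regularized Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Chen, Curtis, and Robinson
for FaRSA, an active-set method for $\ell_1$-regularized convex optimization.
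The proof rests on three observations: $(i)$ the two discontinuous optimality
measures of the method add up to a projection onto a box; $(ii)$ its two kinds
of iteration backtrack on the same Armijo condition, so that one estimate serves
both; and $(iii)$ a weighted sum of the objective gap and the number of nonzero
variables falls by at least one in every iteration. The argument also gives an
explicit bound on the number of iterations.
\end{abstract}

\noindent\textbf{Key words.} convex optimization, sparse optimization,
active-set methods, global convergence, iteration complexity

\smallskip
\noindent\textbf{AMS subject classifications.} 90C25, 90C30, 65K05

\section{Introduction}

In this paper, we study the global convergence of the fast reduced-space
algorithm (FaRSA) of Chen, Curtis, and Robinson~\cite{CCR}. Given $\lambda>0$
and a convex function $f:\R^n\to\R$ with continuous second derivatives, the
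algorithm solves
\begin{equation}\label{prob}
  \underset{x\in\R^n}{\text{minimize}}\ \ F(x):=f(x)+\lambda\norm{x}_1 .
\end{equation}
The solutions of \eqref{prob} are the points at which
\begin{equation}\label{opt}
  0\in\nabla f(x)+\lambda\,\partial\norm{x}_1 .
\end{equation}
The main result of \cite{CCR}, stated there as Theorems 3.10 and 3.11 under a
strong convexity assumption, has two parts. With a positive tolerance, FaRSA
stops after finitely many iterations. With tolerance zero, it either reaches the
solution or converges to it while both optimality measures tend to zero. We prove
these statements as Theorems~\ref{thm:finite} and~\ref{thm:limit}, using only
Taylor's theorem and elementary facts about convexity and compactness. All
statement numbers from \cite{CCR}, and our comparisons with it, refer to the
arXiv version of February 2016.

\subsection{Literature review and our key contributions}

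FaRSA combines the orthant-based approach to \eqref{prob}, which exploits the
linearity of the $\ell_1$-norm on each orthant~\cite{AG}, with a switching rule
modeled on Dost\'al's proportioning~\cite{Dostal}. The analysis in \cite{CCR}
divides the iterations into three classes, derives separate decrease estimates
for two of them, and shows in turn that each class is finite. It uses nine
lemmas. Later work treats local convergence~\cite{CCR18} and a related method
for group regularizers~\cite{CDR}. The latter has a worst-case complexity bound,
and its analysis again handles the two kinds of step separately.

Several tools that we use are known. The projection formula for the proximal
gradient residual appears in Byrd, Nocedal, and Oztoprak~\cite[(2.4)]{BNO}, as
does the device of bounding a direction by its predicted decrease
\cite[(3.4)]{BNO}. The sum of FaRSA's two measures is identified with this
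residual in \cite[Lemma A.1]{CCR}, although the convergence proof there does not
use the identity. Continuity of the residual is used in \cite[Lemma 4.1]{CDR}.
The backtracking argument goes back to Armijo~\cite{Armijo}. Finally, the fact
that at most $n$ consecutive steps can shrink the support is used in \cite{CCR}
and is familiar from bound-constrained optimization~\cite{BM,BGM}; our potential
function is a way of recording it.

Our contribution is to use these tools to remove the separate treatment of the
iteration classes. The resulting proof, the shortest we know, has three lemmas
and differs from the original as follows.
\begin{itemize}
\item[(i)] We work with the sum of the two optimality measures, which is
continuous. This replaces the case analysis of subsequences in
\cite[Lemma 2.1]{CCR}.
\item[(ii)] We describe both kinds of direction by the directional derivative of
$F$. They then satisfy the same two inequalities, and one line search estimate
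replaces \cite[Lemmas 3.2--3.4, 3.7, and 3.8]{CCR}. In particular, we do not need
to bound the direction by the reduced gradient, which is done there by solving an
extremal problem over an ellipsoid.
\item[(iii)] One potential function replaces the three finiteness arguments
\cite[Lemmas 3.5, 3.6, and 3.9]{CCR} and gives an $O(n\epsilon^{-2})$ iteration
bound. The theorem for tolerance zero becomes a corollary of finite termination.
\end{itemize}

\subsection{Notation}

Components, subvectors, and principal submatrices are written $[v]_i$,
$[v]_{\Iset}$, and $[M]_{\Iset,\Iset}$. The Euclidean norm of $v$ is $\norm{v}$,
and $\norm{v}_0$ is the number of its nonzero components. The function $\sgn$
acts componentwise, with $\sgn(0)=0$. We obtain $\Proj(y;x)$ from $y$ by setting
to zero each component whose sign differs from that of the same component
of~$x$.

\section{Algorithm FaRSA}

We begin with the optimality measures of \cite{CCR}, namely $\beta$ for the zero
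variables and $\phi$ for the nonzero ones. At a point $x$, put
$\ell_i:=[\nabla f(x)]_i-\lambda$ and $u_i:=[\nabla f(x)]_i+\lambda$. Then
\begin{align*}
[\beta(x)]_i&:=\begin{cases}
  u_i & \text{if $[x]_i=0$ and $u_i<0$,}\\
  \ell_i & \text{if $[x]_i=0$ and $\ell_i>0$,}\\
  0 & \text{otherwise;}
\end{cases}\\
[\phi(x)]_i&:=\begin{cases}
  0 & \text{if $[x]_i=0$,}\\
  \min\{u_i,\max\{[x]_i,\ell_i\}\} & \text{if $[x]_i>0$ and $u_i>0$,}\\
  \max\{\ell_i,\min\{[x]_i,u_i\}\} & \text{if $[x]_i<0$ and $\ell_i<0$,}\\
  [\nabla f(x)+\lambda\sgn(x)]_i & \text{otherwise.}
\end{cases}
\end{align*}
Set $r:=\beta+\phi$. The two summands have disjoint supports, so
\begin{equation}\label{eq:split}
  \max\{\norm{\beta(x)},\norm{\phi(x)}\}\le\norm{r(x)}
  \le\norm{\beta(x)}+\norm{\phi(x)} .
\end{equation}

Each of $\beta$ and $\phi$ can jump when a variable reaches zero. Our first lemma
shows that the jumps cancel in the sum.

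\begin{lemma}\label{lem:r}
The function $r$ is continuous, and its zeros are exactly the solutions of
\eqref{prob}. Moreover, $|[\phi(x)]_i|\le|[\nabla f(x)+\lambda\sgn(x)]_i|$ for
all $x$ and $i$.
\end{lemma}

\begin{proof}
We claim that $[r(x)]_i$ is the projection of $[x]_i$ onto $[\ell_i,u_i]$, that
is,
\[
  p:=\min\{u_i,\max\{[x]_i,\ell_i\}\}=\max\{\ell_i,\min\{[x]_i,u_i\}\},
\]
which is a continuous function of $x$. If $[x]_i=0$, then $[\beta(x)]_i=p$ by
definition, and $p=0$ exactly when $\ell_i\le0\le u_i$. Suppose that $[x]_i>0$.
If $u_i>0$, then $[\phi(x)]_i=p\in(0,u_i]$, and if $u_i\le0$, then
$[\phi(x)]_i=u_i=p$. Thus $|p|\le|u_i|$, and $p=0$ exactly when $u_i=0$. The case
$[x]_i<0$ is symmetric, with $\ell_i$ in place of $u_i$. In every case, the
condition for $p=0$ is the $i$th component of \eqref{opt}.
\end{proof}

Algorithms~\ref{alg:main}--\ref{alg:beta} restate the method of \cite{CCR}. Our
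results hold for every admissible choice of $\Iset_k$ and $\bar d_k$. We take the
backtracking factor $\xi$ to be less than one.\footnote{The value $\xi=1$ is
formally allowed in \cite{CCR} but has to be excluded. With $n=1$,
$f(x)=2(x-1)^2$, $\lambda=1$, $x_0=0$, and $\epsilon<3$,
Algorithm~\ref{alg:beta} would reject the point $3$ forever.}

\begin{algorithm}[ht]
\caption{FaRSA \cite{CCR}.}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Data:} $x_0\in\R^n$, $\eta_\phi,\eta_\beta\in(0,1]$,
  $\xi\in(0,1)$, $\eta\in(0,1/2]$, $\gamma>0$, $\epsilon\ge0$.
\For{$k=0,1,2,\dots$}
  \If{$\max\{\norm{\beta(x_k)},\norm{\phi(x_k)}\}\le\epsilon$}
    \textbf{return} $x_k$.\label{ln:stop}
  \EndIf
  \If{$\norm{\beta(x_k)}\le\gamma\norm{\phi(x_k)}$}\Comment{$\phi$-iteration}
    \State Pick $\Iset_k$ in the support of $\phi(x_k)$ with
      $\norm{[\phi(x_k)]_{\Iset_k}}\ge\eta_\phi\norm{\phi(x_k)}$.
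    \State $g_k\gets[\nabla f(x_k)+\lambda\sgn(x_k)]_{\Iset_k}$ and
      $H_k\gets[\nabla^2f(x_k)]_{\Iset_k,\Iset_k}$.
    \State Pick $\bar d_k$ with
      $g_k^T\bar d_k\le-\norm{g_k}^4/(g_k^TH_kg_k)$ and
      $g_k^T\bar d_k+\frac12\bar d_k^TH_k\bar d_k\le0$.\label{ln:dir}
    \State Extend $\bar d_k$ by zeros to $d_k\in\R^n$, and get $x_{k+1}$ from
      Algorithm~\ref{alg:phi}.
  \Else\Comment{$\beta$-iteration}
    \State Pick $\Iset_k$ in the support of $\beta(x_k)$ with
      $\norm{[\beta(x_k)]_{\Iset_k}}\ge\eta_\beta\norm{\beta(x_k)}$.
    \State Extend $-[\beta(x_k)]_{\Iset_k}$ by zeros to $d_k\in\R^n$, and get
      $x_{k+1}$ from Algorithm~\ref{alg:beta}.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Line search of a $\phi$-iteration.}\label{alg:phi}
\begin{algorithmic}[1]
\State $j\gets0$ and $y\gets\Proj(x_k+d_k;x_k)$.
\While{$\sgn(y)\ne\sgn(x_k)$}
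  \If{$F(y)\le F(x_k)$} \textbf{return} $y$.\EndIf
  \State $j\gets j+1$, then $y\gets\Proj(x_k+\xi^jd_k;x_k)$.
\EndWhile
\If{$j\ne0$}
  \State $\alpha_B\gets\sup\{t>0:\sgn(x_k+td_k)=\sgn(x_k)\}$ and
    $y\gets x_k+\alpha_Bd_k$.
  \If{$F(y)\le F(x_k)+\eta\alpha_Bg_k^T\bar d_k$} \textbf{return} $y$.
    \label{ln:bdry}
  \EndIf
\EndIf
\Loop
  \If{$F(y)\le F(x_k)+\eta\xi^jg_k^T\bar d_k$} \textbf{return} $y$.\EndIf
  \State $j\gets j+1$, then $y\gets x_k+\xi^jd_k$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Line search of a $\beta$-iteration.}\label{alg:beta}
\begin{algorithmic}[1]
\For{$j=0,1,2,\dots$}
  \If{$F(x_k+\xi^jd_k)\le F(x_k)-\eta\xi^j\norm{d_k}^2$}
    \textbf{return} $x_k+\xi^jd_k$.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The two kinds of iteration move complementary sets of variables.
\begin{itemize}
\item[(i)] A $\phi$-iteration moves only nonzero variables. The conditions in
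line~\ref{ln:dir} ask for at least the slope of the reference direction
$-\norm{g_k}^2g_k/(g_k^TH_kg_k)$ and for no increase in the quadratic model; the
reference direction itself meets both. If the test in line~\ref{ln:bdry} of
Algorithm~\ref{alg:phi} fails, then, as in \cite{CCR}, the first pass of the
final loop tries the boundary point once more. Our proof also covers the variant
that first resets $y$ to $x_k+\xi^jd_k$.
\item[(ii)] A $\beta$-iteration moves only zero variables, so no nonzero variable
can vanish along its direction.
\end{itemize}

\section{Convergence Analysis}

We work under the hypotheses of \cite[Assumption 3.1]{CCR}, of which we need only
the following.

\begin{assumption}\label{ass}
The function $f$ is convex and twice continuously differentiable. On
$\Lset:=\{x:F(x)\le F(x_0)\}$, it is bounded below and the eigenvalues of its
Hessian lie in a fixed interval
$[\theta_{\min},\theta_{\max}]\subset(0,\infty)$.
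\end{assumption}

Enlarging the interval, we may suppose that
$\theta_{\min}\le1\le\theta_{\max}$. The set $\Lset$ is convex and closed, and it
is bounded because $\lambda\norm{x}_1\le F(x_0)-\inf_{\Lset}f$ on it. Since $F$
is strictly convex on $\Lset$, problem \eqref{prob} has a unique solution $x_*$.
We fix the positive constants
\[
  \rho:=\frac{\min\{\eta_\phi,\gamma\eta_\beta\}}{1+\gamma},\qquad
  \tau:=\frac{\theta_{\min}}{2\theta_{\max}}<1,\qquad
  \kappa:=\frac{\eta\xi^2\tau\rho^2}{\theta_{\max}} .
\]

For an iteration of either kind, let
$\Delta_k:=\lim_{t\downarrow0}\,(F(x_k)-F(x_k+td_k))/t$ be the rate of descent
along $d_k$. The Armijo condition for a step length $t$ is
\begin{equation}\label{eq:armijo}
  F(x_k+td_k)\le F(x_k)-\eta t\Delta_k .
\end{equation}
The next lemma identifies $\Delta_k$, showing that both line searches test this
condition, and gives the two bounds on it that we need.

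\begin{lemma}\label{lem:dir}
Suppose that $x_k\in\Lset$ and Algorithm~\ref{alg:main} does not stop at $x_k$.
Then $\Delta_k=-g_k^T\bar d_k$ in a $\phi$-iteration and
$\Delta_k=\norm{d_k}^2$ in a $\beta$-iteration. In both cases,
\begin{equation}\label{eq:dir}
  \Delta_k\ge\frac{\theta_{\min}}{2}\norm{d_k}^2
  \qquad\text{and}\qquad
  \Delta_k\ge\frac{\rho^2}{\theta_{\max}}\norm{r(x_k)}^2>0 .
\end{equation}
\end{lemma}

\begin{proof}
Since the algorithm does not stop, $r(x_k)\ne0$. In a $\phi$-iteration, $F$ is
differentiable in the variables that move, so $\Delta_k=-g_k^T\bar d_k$.
Lemma~\ref{lem:r} and \eqref{eq:split} give
$\norm{g_k}\ge\eta_\phi\norm{\phi(x_k)}\ge\rho\norm{r(x_k)}$. The conditions in
line~\ref{ln:dir} read $\Delta_k\ge\norm{g_k}^4/(g_k^TH_kg_k)$ and
$\Delta_k\ge\frac12\bar d_k^TH_k\bar d_k$, and \eqref{eq:dir} follows from the
eigenvalue bounds.

In a $\beta$-iteration, each $i\in\Iset_k$ contributes
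$[\nabla f(x_k)]_i[d_k]_i+\lambda|[d_k]_i|=[\beta(x_k)]_i[d_k]_i=-[d_k]_i^2$ to
$-\Delta_k$, so $\Delta_k=\norm{d_k}^2$. By \eqref{eq:split},
$\norm{d_k}\ge\eta_\beta\norm{\beta(x_k)}\ge\rho\norm{r(x_k)}$, and
\eqref{eq:dir} follows from $\theta_{\min}\le1\le\theta_{\max}$.
\end{proof}

We can now show that every iteration either shrinks the support or decreases $F$
in proportion to the squared residual.

\begin{lemma}\label{lem:step}
Suppose that $x_k\in\Lset$ and Algorithm~\ref{alg:main} does not stop at $x_k$.
Then the line search returns a point $x_{k+1}$ with $F(x_{k+1})\le F(x_k)$, and
\begin{equation}\label{eq:alt}
  \norm{x_{k+1}}_0<\norm{x_k}_0
  \qquad\text{or}\qquad
  F(x_{k+1})\le F(x_k)-\kappa\norm{r(x_k)}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $b\in(0,\infty]$ be the first $t>0$ at which a nonzero component of $x_k$
vanishes in $x_k+td_k$, with $b=\infty$ if there is none. This is the value
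$\alpha_B$ in Algorithm~\ref{alg:phi}, and $b=\infty$ in a $\beta$-iteration. For
$0\le t\le b$, the norm $\norm{x_k+td_k}_1$ is affine in $t$, so
\[
  h(t):=F(x_k+td_k)-F(x_k)+\eta t\Delta_k
\]
is twice continuously differentiable, with $h(0)=0$ and
$h'(0)=-(1-\eta)\Delta_k\le-\Delta_k/2<0$.

We claim that any $t\in(0,b]$ violating \eqref{eq:armijo} exceeds $\tau$. Indeed,
$h(t)>0$ forces $h(s)=0$ for some $s\in(0,t)$. Then $x_k+sd_k$ lies in the convex
set $\Lset$, so $h''\le\theta_{\max}\norm{d_k}^2\le\Delta_k/\tau$ on $[0,s]$ by
\eqref{eq:dir}. Taylor's theorem gives
\[
  0=h(s)\le-\frac{s\Delta_k}{2}+\frac{s^2\Delta_k}{2\tau},
\]
and therefore $t>s\ge\tau$.

The while-loop of Algorithm~\ref{alg:phi} runs only while $\xi^j\ge b$, so it is
finite. If the search returns from that loop, or returns $x_k+bd_k$, then $F$ has
not increased and the first alternative in \eqref{eq:alt} holds. Apart from that
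loop, both searches backtrack from the step length $\min\{1,b\}$. They leave a
step length only if it violates \eqref{eq:armijo}, and they then multiply it by
$\xi$, with one exception: $b$ is followed by $\xi^{j+1}$ (or by $\xi^j$ if $y$
is reset), where $\xi^j<b\le\xi^{j-1}$. Thus each new step length is at least
$\xi^2$ times a rejected one. By the claim, the search ends, and an accepted
$t\ne b$ satisfies $t=1$ or $t>\xi^2\tau$. Such a $t$ satisfies
\eqref{eq:armijo}, so \eqref{eq:dir} yields
\[
  F(x_k)-F(x_{k+1})\ge\eta\xi^2\tau\Delta_k\ge\kappa\norm{r(x_k)}^2 .\qedhere
\]
\end{proof}

By induction, all iterates lie in $\Lset$ and $\{F(x_k)\}$ is nonincreasing. The
first part of the main result follows by weighing the two alternatives in
\eqref{eq:alt} against each other.

\begin{theorem}\label{thm:finite}
If $\epsilon>0$, then Algorithm~\ref{alg:main} terminates finitely. It returns an
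iterate $x_k$ with
\[
  k\le n+\frac{(n+1)\,(F(x_0)-F(x_*))}{\kappa\epsilon^2}.
\]
\end{theorem}

\begin{proof}
Consider the nonnegative potential
\[
  P_k:=\frac{n+1}{\kappa\epsilon^2}\,\bigl(F(x_k)-F(x_*)\bigr)+\norm{x_k}_0 .
\]
If the algorithm does not stop at $x_k$, then $\norm{r(x_k)}>\epsilon$ by
\eqref{eq:split}. Under the first alternative in \eqref{eq:alt}, the first term
of $P_k$ does not increase and the second falls by at least $1$. Under the second
alternative, the first term falls by at least $n+1$ and the second rises by at
most $n$. Either way $P_{k+1}\le P_k-1$, so at most $P_0$ steps are taken.
\end{proof}

The second part follows by applying the first with every positive tolerance.

\begin{theorem}\label{thm:limit}
If $\epsilon=0$, then either
\begin{itemize}
\item[(i)] Algorithm~\ref{alg:main} stops at an iterate $x_k=x_*$; or
\item[(ii)] it generates an infinite sequence with $x_k\to x_*$,
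$\phi(x_k)\to0$, and $\beta(x_k)\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
If the algorithm stops at $x_k$, then $r(x_k)=0$, and $x_k=x_*$ by
Lemma~\ref{lem:r}. Suppose that it does not stop. The tolerance enters only in
line~\ref{ln:stop}, so Theorem~\ref{thm:finite} shows that, for every $\delta>0$,
some iterate passes that test with tolerance $\delta$. Hence
$\inf_k\norm{r(x_k)}=0$. Since $r$ is continuous and $\Lset$ is compact, the
closure of the set of iterates contains a zero of $r$, which is $x_*$. As
$\{F(x_k)\}$ is nonincreasing, it follows that $F(x_k)\to F(x_*)$. Every limit
point of the bounded sequence $\{x_k\}$ therefore minimizes $F$, so
$x_k\to x_*$. Finally, $r(x_k)\to r(x_*)=0$, and \eqref{eq:split} gives the other
two limits.
\end{proof}

\section{Conclusions}

The convergence of FaRSA follows from the continuity of one residual and the
single alternative \eqref{eq:alt}. The proof uses the lower bound on $\nabla^2f$
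only to bound the eigenvalues of $H_k$ and to make $x_*$ unique. One may
therefore drop that bound and take for $\{H_k\}$ any symmetric matrices with
eigenvalues in a fixed compact subinterval of $(0,\infty)$, as is assumed for the
method in \cite{CDR}. Theorem~\ref{thm:finite} then holds for any solution $x_*$,
and the proof of Theorem~\ref{thm:limit} shows that every limit point of an
infinite run solves \eqref{prob}, whence $r(x_k)\to0$. This covers the shifted
Hessians used for logistic regression in \cite[Section 4.2]{CCR}, where $f$ need
not be strongly convex.

\end{document}
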